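\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Diversity--Multiplexing--Buffer Tradeoff of\\ Queue-Aware PHY Configuration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much buffer space a wireless network needs to reach a given diversity gain when a central Decision Maker (DM) adapts the physical layer (PHY) operating point to the backlog. The model has finitely many buffers, one or several hops, Poisson arrivals of bounded packets, bounded transmission times, an observed finite-state Markov channel and no retransmissions. Decoding failures and overflows both count as losses. The SNR tends to infinity, and buffers grow in proportion to $\ln\SNR$. For every diversity $d$ below the stability limit, we characterize the achievable buffer vectors exactly: the box of feasible backlogs must survive for time $d$ while it is eroded at an explicit speed that depends on direction and time. Stationary policies with nested convex switching surfaces come arbitrarily close to every achievable pair. For the symmetric MIMO multiple-access channel, with any number of users and antennas, we obtain an explicit formula. It shows that the bounds given by weighted sums of queues, which are tight at a fixed diversity, can be loose under adaptation. On this channel, coming within $\varepsilon$ of the Tse--Viswanath--Zheng diversity takes buffers of size $\Theta(\log(1/\varepsilon))\ln\SNR$, against $\Theta(1/\varepsilon)\ln\SNR$ if every transmission must meet the target diversity.
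\end{abstract}

\section{Introduction}

The diversity--multiplexing tradeoff (DMT) tells how reliable a fading link can be at a given rate \cite{zt,tvz}. It presumes a steady supply of data. With bursty traffic and finite buffers, data are also lost to overflow, and a slower, safer transmission makes overflow more likely. The reliability seen by the traffic is therefore a joint property of the PHY, the buffers and the rule that picks the operating point.

Shifrin, Menasch\'e, Cohen, Gurewitz and Goeckel \cite{source} asked where on the DMT a network should operate, given its buffer occupancies. They cast the question as a semi-Markov decision process (SMDP). Their analytical result, threshold optimality, concerns one buffer, two operating points and exponential transmission times. This leaves two larger questions. What reliability does the best rule deliver? And what takes the place of a threshold when several buffers share the medium?

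We answer both at high SNR, for bounded transmission times. Suppose that the target loss probability is $\SNR^{-d}$. A backlog that occurs with probability $\SNR^{-(d-s)}$ can be served with diversity $s$ without violating the target. Rare backlogs may thus be drained at rates that would be too risky in normal operation. The difficulty is that the policy itself decides which backlogs are rare. In a network, it also decides in which buffers a burst is stored, before knowing where the next burst will land.

\subsection{Main contribution}

All statements refer to the model of Section~\ref{sec:model} and to diversities below the stability limit.

\textbf{Exact tradeoff: } Theorem~\ref{th:main} gives a necessary and sufficient condition for a buffer vector to support diversity $d$. The converse covers all history-dependent policies. The condition is deterministic and contains no optimization over policies.

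\textbf{Explicit solutions: } We solve the condition for the symmetric MIMO multiple-access channel (Theorem~\ref{th:mac}) and for a buffered half-duplex relay with equal hops (Corollary~\ref{cor:relay}). In the first case the binding constraint has up to two phases, a burst of all users followed by a burst of one.

\textbf{Policy characterization: } The tradeoff is approached by stationary multi-threshold policies (Theorem~\ref{th:policy}). Their thresholds are nested convex surfaces. The surface through the current backlog sets the diversity, and its normal sets the scheduling weights.

\textbf{Gain from adaptation: } On the symmetric multiple-access channel, the required buffer grows only logarithmically in the reciprocal of the gap to the DMT. At a fixed diversity it grows linearly (Corollary~\ref{cor:gain}).

\subsection{Related work}

Queue-dependent choice of a service mode goes back at least to Schassberger \cite{schass}. Threshold rules for trading rate against reliability in one queue appear in Karnik and Rosenberg \cite{kr} and in \cite{source,journal}. Ata, Harrison and Shepp \cite{ahs} solved a one-dimensional Brownian control problem in which the buffer size is expressed as an integral. Berry and Gallager \cite{bg} studied the related tradeoff between power and delay.

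The closest works on the DMT are by Kittipiyakul and Javidi \cite{kj}, for multiple access, and by Kittipiyakul, Elia and Javidi \cite{kej}. They balance the exponent of decoding errors against that of delay violations, and we follow them in adding the two kinds of loss. There the diversity is chosen once, even when rates are scheduled by queue length. Holliday, Goldsmith and Poor \cite{hgp} adapt the operating point of a single link by numerical dynamic programming.

For a fixed family of rate regions, optimal overflow exponents were obtained by Stolyar \cite{stolyar} and by Venkataramanan and Lin \cite{vl}. Atar, Dupuis and Shwartz \cite{ads} relate overflow control to differential games. In our problem, the usable rates depend on how unlikely the current state is. We know of no earlier determination of the network tradeoff in that case.

Several tools are borrowed. The erosion in Corollary~\ref{cor:erosion} is a variant of Pontryagin's alternating sums for linear differential games \cite{pontryagin}. Our scheduler generalizes backpressure \cite{te}, and uses Meyn's condition that the weight of an empty queue should vanish \cite{meyn}.

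\section{System model and metrics}\label{sec:model}

\subsubsection{\textbf{Network and arrivals}}
There are $K$ buffers and a set of directed links $(i,j)$, where $1\le i\le K$ and $0\le j\le K$. Index $0$ stands for delivery to the destination. Packets enter the buffers as independent Poisson processes of rates $\lambda_i\ge0$. Their sizes at buffer $i$ are independent copies of a bounded positive variable $X_i$. Data are divisible. For $p\in\R_+^K$, put
\[
\Lambda_i(\theta)=\lambda_i(\E e^{\theta X_i}-1),\qquad \Lambda(p)=\sum_i\Lambda_i(p_i).
\]
As usual for the DMT, the unit of data is proportional to $\ln\SNR$ bits, so amounts of data do not vary with the SNR.

\subsubsection{\textbf{Channel dynamics}}
The DM observes a state $h$ of a finite irreducible Markov chain with transition matrix $P$. As in \cite{source}, the chain takes one step per transmission, independently of everything else. The fading realization itself is not observed.

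\subsubsection{\textbf{Operating points}}
In state $h$ the DM chooses from a set $U_h$, which may be infinite. A point $u$ specifies the law of a transmission time $S_u$, an amount $r_{u,ij}$ for every link, and a diversity $d_u\ge0$. For fixed constants $\underline\tau,\bar\tau,\bar r$, we assume
\[
S_u\le\bar\tau,\qquad \E S_u\ge\underline\tau>0,\qquad 0\le r_{u,ij}\le\bar r .
\]
The transmission fails with probability $\SNR^{-d_u+o(1)}$, where $o(1)$ is uniform in $u$. Given $u$, the duration and the outcome are independent of the past and of the arrival processes.

\subsubsection{\textbf{Buffer dynamics}}
Let $Q\in\R_+^K$ be the backlog when a transmission starts. The DM picks $u$ and sends at most $r_{u,ij}$ on link $(i,j)$, and at most $Q_i$ in total from buffer $i$. At the end of the transmission, the data sent leave their buffers. On success they reach the ends of their links. On failure some or all of them are lost, and nothing is retransmitted. Buffer $i$ has capacity $B_i$, and data that find no room are rejected. If the network is empty, the next transmission waits for an arrival.

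The link of \cite{source} with deterministic or uniform transmission times corresponds to $K=1$ and unit amounts. Exponential times are not covered.

\subsubsection{\textbf{Performance criterion}}
An \emph{epoch} runs from the start of one transmission to the start of the next. It is \emph{lossy} if its transmission fails or some data are rejected. The loss probability of a policy is
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(\text{epoch $t$ is lossy}).
\]
Let $L(\SNR,B)$ be its infimum over all randomized history-dependent policies. The initial state will play no role.

Write $N=\ln\SNR$, and let $\one$ be the all-ones vector. For $d>0$ and $b\in\R_+^K$, the pair $(d,b)$ is \emph{achievable} if, for every $\varepsilon>0$ and all sufficiently large SNR,
\[
L\big(\SNR,(b+\varepsilon\one)N\big)\le\SNR^{-d+\varepsilon}.
\]
Our goal is to find the achievable pairs.

\section{SMDP formulation and high-SNR solution}\label{sec:solution}

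The SMDP has state $(Q,h)$. Let $A$ be the vector of data arriving during a transmission, so that $\E e^{p\cdot A}=\E e^{S_u\Lambda(p)}$. For $p\in\R_+^K$, with $p_0=0$, define
\begin{align*}
w_u(p)&=\sum_{(i,j)}r_{u,ij}(p_i-p_j)^+,\qquad M_u(p)=e^{-w_u(p)}\,\E e^{S_u\Lambda(p)},\\
m_{s,h}(p)&=\inf\{M_u(p):u\in U_h,\ d_u\ge s\}.
\end{align*}
A successful transmission removes at most $w_u(p)$ from $p\cdot Q$. Let $\chi_s(p)$ be the Perron root of $\operatorname{diag}(m_{s,h}(p))P$. Perron vectors below are right eigenvectors.

Call a level $s$ \emph{stable} if every $U_h$ has a point with $d_u\ge s$, and every nonzero $\xi\in\R_+^K$ has some $\theta>0$ with $\chi_s(\theta\xi)<1$. In words, points of diversity at least $s$ can give each weighted backlog a negative drift. The \emph{stability limit} $d_\infty$ is the supremum of the stable levels. As $\chi_s$ is nondecreasing in $s$, all $s<d_\infty$ are stable. For these, set
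\begin{equation}\label{eq:g}
g_s(\xi)=\inf\{x>0:\chi_s(\xi/x)\le1\},\qquad \xi\in\R_+^K .
\end{equation}
This is the reciprocal of the best Cram\'er--Lundberg exponent of $\xi\cdot Q$ at diversity $s$.

\begin{lemma}\label{lem:g}
For $s<d_\infty$, the function $g_s$ is positively homogeneous, bounded on unit vectors, and nondecreasing in $s$. If $g_s(p)>1$, then $\chi_s(p)>1$. If $g_s(p)<1$ and $p\ne0$, then $\chi_s(p)<1$.
\end{lemma}

The proof is in Appendix~\ref{app:g}. Write $[0,b]=\prod_i[0,b_i]$, and let $\sigma(C,\xi)=\max_{q\in C}\xi\cdot q$ be the support function of a compact set $C$. Our main result is the following.

\begin{theorem}\label{th:main}
In the model of Section~\ref{sec:model}, let $0<d<d_\infty$. The pair $(d,b)$ is achievable if and only if there are nonempty compact convex sets $C_s\subseteq[0,b]$, $0\le s\le d$, such that
\begin{equation}\label{eq:erosion}
\sigma(C_s,\xi)-\sigma(C_t,\xi)\ge\int_s^tg_y(\xi)\,dy
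\qquad\text{for all }0\le s\le t\le d,\ \xi\in\R_+^K .
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:structure}. One may think of $C_s$ as the backlogs too common to be served with diversity below $s$. Minkowski averages of solutions of \eqref{eq:erosion} are again solutions, so the achievable $b$ form a convex set for each $d$.

The sets need not be guessed. Fix an integer $J\ge2$, let $\delta=d/J$, and erode the box $C^0=[0,b]$ by
\[
C^{j+1}=\Big\{q\in\R_+^K:\ \xi\cdot q\le\sigma(C^j,\xi)-\int_{j\delta}^{(j+1)\delta}g_y(\xi)\,dy\ \text{ for all }\xi\in\R_+^K\Big\},
\]
with $C^{j+1}=\emptyset$ if $C^j=\emptyset$.

\begin{corollary}\label{cor:erosion}
Let $0<d<d_\infty$. If $C^J$ is empty, then $(d,b)$ is not achievable. Otherwise, $(d-\delta,b)$ is achievable.
\end{corollary}
\begin{proof}
By induction, any solution of \eqref{eq:erosion} has $C_{j\delta}\subseteq C^j$. Conversely, if $C^J\neq\emptyset$, put $C_{(j+\alpha)\delta}=(1-\alpha)C^{j+1}+\alpha C^{j+2}$ for $0\le j\le J-2$ and $0\le\alpha\le1$. On $[j\delta,(j+1)\delta]$ the support function decreases at rate at least $g_{(j+1)\delta}(\xi)$, which dominates $g_s(\xi)$ there.
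\end{proof}

\subsection{Cut bounds and the single link}

Taking $s=0$ and $t=d$ in \eqref{eq:erosion} gives the \emph{cut bounds}
\begin{equation}\label{eq:cut}
\xi\cdot b\ge\int_0^dg_s(\xi)\,ds,\qquad \xi\in\R_+^K .
\end{equation}
Each treats a weighted sum of buffers as one queue. They are sufficient in two simple cases. For a single buffer, take $C_s=\{\int_s^dg_y(1)\,dy\}$. In a \emph{fixed-diversity} design, only points with $d_u\ge d$ are allowed, although scheduling may still depend on the backlog. Then $g_s=g_d$ for $s\le d$, and $C_s=\{(1-s/d)b\}$ works. Section~\ref{sec:numerical} shows that \eqref{eq:cut} is not sufficient in general.

In the next two subsections there is one channel state and every transmission lasts one time unit. Let $a=\lambda_1\E X_1>0$. The effective bandwidth $\Lambda_1(\theta)/\theta$ is a power series with positive coefficients, so it is convex and increases from $a$ to infinity. Its inverse
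\[
\vartheta:(a,\infty)\to(0,\infty)
\]
is increasing and concave.

\subsection{Half-duplex relay with a buffer}

Buffer 1 is a source, buffer 2 is a relay, and $\lambda_2=0$. Each transmission uses either link $(1,2)$ or link $(2,0)$. On both links, the largest amount that can be sent with diversity at least $s$ is $f(s)$.

\begin{corollary}\label{cor:relay}
Suppose $f(s)>2a$ for some $s>d$. Then $(d,b)$ is achievable if and only if
\[
b_1\ge\int_0^d\frac{ds}{\vartheta(f(s))}
\qquad\text{and}\qquad
b_1+\frac{b_2}2\ge\int_0^d\frac{ds}{\vartheta(f(s)/2)} .
\]
\end{corollary}
\begin{proof}
Here $\ln\chi_s(p)=\Lambda_1(p_1)-f(s)\max(p_1-p_2,p_2)$, so $d<d_\infty$. At the vectors $(1,0)$, $(2,1)$ and $(0,1)$, the function $g_s$ equals $1/\vartheta(f)$, $2/\vartheta(f/2)$ and $0$. Necessity follows from \eqref{eq:cut}.

On each of the two cones between these rays, $\ln\chi_s$ is convex, so $g_s$ is sublinear. Consequently $\xi\cdot z_s\ge g_s(\xi)$ for all $\xi\in\R_+^2$ when
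\[
z_s=\Big(\frac1{\vartheta(f/2)},\,0\Big)
\quad\text{or}\quad
z_s=\Big(\frac1{\vartheta(f)},\ \frac2{\vartheta(f/2)}-\frac2{\vartheta(f)}\Big).
\]
The sets $C_s=\{\int_s^dz_y\,dy\}$ give the two corners of the region. Convexity, and the fact that enlarging $b$ preserves \eqref{eq:erosion}, give the rest.
\end{proof}

\subsection{MIMO multiple-access channel}

There are $K\ge2$ users with identical traffic, each with $n_t$ antennas, and a receiver with $n_r$ antennas. Assume $a<\min(n_t,n_r/K)$. Let $D_M$ be the piecewise linear function through the points $(j,(M-j)(n_r-j))$, $j=0,\dots,\min(M,n_r)$. This is the point-to-point DMT with $M$ transmit antennas \cite{zt}. For $0\le s\le n_tn_r$, put $f_k(s)=D_{kn_t}^{-1}(s)$.

Under i.i.d.\ Rayleigh block fading, with block length at least $Kn_t+n_r-1$, the multiplexing gains achievable with common diversity $s$ are \cite{tvz}
\[
\mathcal R(s)=\Big\{r\in\R_+^K:\ \sum_{i\in \mathcal I}r_i\le f_{|\mathcal I|}(s)\text{ for all nonempty }\mathcal I\subseteq\{1,\dots,K\}\Big\}.
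\]
We take as operating points the vectors $r\in\mathcal R(0)$, where $r_i$ is the amount on link $(i,0)$ and $d_r=\max\{s:r\in\mathcal R(s)\}$. Define
\[
\bar f(s)=\min\{f_1(s),f_K(s)/K\},\qquad
\theta_1(s)=\vartheta(f_1(s)),\qquad \theta_K(s)=\vartheta(\bar f(s)).
\]

\begin{theorem}\label{th:mac}
For this channel, $d_\infty=\min\{D_{n_t}(a),D_{Kn_t}(Ka)\}$. For $0<d<d_\infty$, the pair $(d,\beta\one)$ is achievable if and only if $\beta\ge\beta^*(d)$, where
\begin{equation}\label{eq:mac}
\beta^*(d)=\max_{0\le s\le d}\left\{\int_0^s\frac{dy}{\theta_1(y)}+\int_s^d\frac{dy}{K\theta_K(y)}\right\}.
\end{equation}
\end{theorem}

The value $d_\infty$ is the diversity of \cite{tvz} at the mean traffic rate.

\begin{corollary}\label{cor:gain}
In the setting of Theorem~\ref{th:mac}, the least $\beta$ for a fixed-diversity design is
\[
\beta_{\rm fix}(d)=d\max\Big\{\frac1{\theta_1(d)},\frac1{K\theta_K(d)}\Big\}.
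\]
As $\varepsilon=d_\infty-d$ decreases to zero, $\beta^*(d)=\Theta(\log(1/\varepsilon))$ and $\beta_{\rm fix}(d)=\Theta(1/\varepsilon)$.
\end{corollary}

The proof of the theorem uses a property of the DMT, established in Appendix~\ref{app:dmt}.

\begin{lemma}\label{lem:dmt}
For $0\le s\le n_tn_r$, the sequence $D_M^{-1}(s)$, $M\ge n_t$, is nondecreasing and concave.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:mac}]
\emph{Stability limit.} Fix $s$, and let
\[
\rho=\frac{K\bar f-f_1}{K-1}\in[0,f_1],\qquad v=(f_1,\rho,\dots,\rho).
\]
Any $k$ coordinates of $v$ sum to at most $f_1+(k-1)\rho$. This is at most $f_k$, by Lemma~\ref{lem:dmt}. So $\mathcal R(s)$ contains $v$, its permutations, and their average $\bar f\one$. Also, every $r\in\mathcal R(s)$ has $r_i\le f_1$ and $\sum_ir_i\le K\bar f$. Hence $s$ is stable exactly when $\bar f(s)>a$, which gives $d_\infty$. The same facts give $g_s(e_i)=1/\theta_1(s)$ for each coordinate vector $e_i$, and $g_s(\one)=1/\theta_K(s)$.

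\emph{Necessity.} For every $s$, a solution of \eqref{eq:erosion} satisfies
\[
\int_s^d\frac{dy}{\theta_K(y)}\le\sigma(C_s,\one)\le\sum_i\sigma(C_s,e_i)\le K\Big(\beta-\int_0^s\frac{dy}{\theta_1(y)}\Big).
\]
Thus $\beta\ge\beta^*(d)$.

\emph{A bound in all directions.} For $1\le k\le K$, let
\[
\gamma_s(k)=1\Big/\vartheta\Big(\frac{f_1+(k-1)\rho}k\Big).
\]
This is nondecreasing in $k$, from $1/\theta_1$ to $1/\theta_K$. Let $\one_k$ have ones in its first $k$ places and zeros elsewhere. The convex set $\{p\in\R_+^K:\Lambda(p)\le p\cdot v\}$ contains every $\one_k/\gamma_s(k)$, and $\chi_s\le1$ on it. A vector in $\R_+^K$ with nonincreasing coordinates is a nonnegative combination of the $\one_k$. By symmetry, therefore,
\begin{equation}\label{eq:layers}
g_s(\xi)\le\sum_{k=1}^K(\xi_{[k]}-\xi_{[k+1]})\gamma_s(k),
\end{equation}
where $\xi_{[1]}\ge\dots\ge\xi_{[K]}$ are the ordered coordinates and $\xi_{[K+1]}=0$.

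The function $k/\gamma_s(k)$ is the perspective of $\vartheta$ evaluated along a line. It is thus concave and positive on $[1,K]$, and its reciprocal is convex. Comparing the reciprocal with its chord gives
\begin{equation}\label{eq:chord}
\gamma_s(k)\le\frac k{K-1}\Big(\frac{K-k}{\theta_1(s)}+\frac{k-1}{K\theta_K(s)}\Big).
\end{equation}

\emph{Sufficiency.} Let $\beta\ge\beta^*(d)$, and put
\[
x_s=\beta-\int_0^s\frac{dy}{\theta_1(y)},\qquad z_s=\int_s^d\frac{dy}{K\theta_K(y)} .
\]
By \eqref{eq:mac}, $x_s\ge z_s\ge0$. For $k=0,\dots,K$, define
\[
c_s(k)=\min\Big\{\frac{k\,[(K-k)x_s+(k-1)z_s]}{K-1},\ Kz_s\Big\}.
\]
Since $x_s\ge z_s$, this sequence is concave in $k$. It vanishes at $0$ and is largest at $K$, and $c_s(1)\le\beta$. Its $K$ increments are therefore nonincreasing and lie in $[0,\beta]$. Let $C_s$ be the convex hull of all permutations of the vector of increments. By the rearrangement inequality,
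\[
\sigma(C_s,\xi)=\sum_{k=1}^K(\xi_{[k]}-\xi_{[k+1]})c_s(k).
\]
For $k\ge1$, the first term in the minimum decreases in $s$ at rate at least $\gamma_s(k)$, by \eqref{eq:chord}. The second decreases at rate $\gamma_s(K)\ge\gamma_s(k)$. Hence $c_s(k)-c_t(k)\ge\int_s^t\gamma_y(k)\,dy$. Together with \eqref{eq:layers}, this proves \eqref{eq:erosion}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
A fixed-diversity design replaces $\mathcal R(s)$ by $\mathcal R(d)$ for $s\le d$. The preceding proof applies with constant integrands and gives $\beta_{\rm fix}$. Next, $\bar f$ is piecewise linear and strictly decreasing, and $\vartheta$ has a finite positive derivative at $a$. So $\theta_K(s)=\Theta(d_\infty-s)$. Since $\theta_1\ge\theta_K$, the value $\beta^*(d)$ is within a factor $K$ of $\int_0^ddy/\theta_K(y)$, and $\beta_{\rm fix}(d)$ is within a factor $K$ of $d/\theta_K(d)$.
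\end{proof}

\section{Structure of near-optimal policies}\label{sec:structure}

We return to the general model. The policy is built from one function $V$ of the scaled backlog $q=Q/N$. Its value is the least diversity allowed at $q$, and its gradient supplies the scheduling weights.

\begin{theorem}\label{th:policy}
Let $0<d<d_\infty$, suppose that sets as in Theorem~\ref{th:main} exist, and let $0<\varepsilon<d/3$. There are a function $V$ with convex superlevel sets and finite sets $U_h'\subseteq U_h$, independent of the SNR, for which the following stationary policy, with buffers $(b+4\varepsilon\one)N$, has loss probability at most $\SNR^{-d+4\varepsilon}$ at all large SNR.
\begin{enumerate}
\item If $V(q)>d-3\varepsilon$, use a point of $U'_h$ with $d_u\ge d$, sending any feasible amounts.
\item Otherwise, let $p=-\nabla V(q)$. Among the points of $U_h'$ with $d_u\ge V(q)$, use one that minimizes $M_u(p)$. Send $r_{u,ij}$ on each link with $p_i>p_j$ and nothing on the others, scaling down where a buffer is short.
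\end{enumerate}
\end{theorem}

If all transmission times have the same law, step 2 is backpressure with weights $p$. We need two lemmas. The first constructs $V$ from the sets $C_s$. The second extracts such sets from arbitrary good policies. Their proofs are in Appendices~\ref{app:V} and~\ref{app:converse}. Note that $g_s=g_0$ for $s<0$.

\begin{lemma}\label{lem:V}
Under the hypotheses of Theorem~\ref{th:policy}, there is a Lipschitz function $V:\R^K\to(-\infty,d-2\varepsilon]$, nonincreasing in each coordinate and with convex superlevel sets, such that:
\begin{enumerate}
\item[(a)] $V(q)<0$ whenever $q_i>b_i+2\varepsilon$ for some $i$;
\item[(b)] on $\{V<d-2\varepsilon\}$, the function $V$ is $C^1$, and $p(q)=-\nabla V(q)$ is nonzero and satisfies $g_{V(q)+\varepsilon}(p(q))<1$;
\item[(c)] on the same set, $p_i(q)=0$ whenever $q_i=0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:converse}
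Let $(d,b)$ be achievable, with $d<d_\infty$. There is a lower semicontinuous $I:[0,b]\to[0,\infty]$ with minimum $0$ such that, for every $\xi\in\R_+^K$, the function $x(s)=\max\{\xi\cdot q:I(q)\le d-s\}$ satisfies
\[
x(s)-x(t)\ge(t-s)\,g_s(\xi),\qquad 0\le s<t\le d .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:policy}]
Take $V$ from Lemma~\ref{lem:V}. Constants $c,c_1,c_2,\dots$ do not depend on $N$. Step 2 is used on the compact set
\[
\Sigma=\{q\in[0,b+4\varepsilon\one]:V(q)\le d-3\varepsilon\}.
\]

\emph{Choice of points.} For $q\in\Sigma$, define
\[
\bar m_h(q)=\frac1\varepsilon\int_{V(q)}^{V(q)+\varepsilon}m_{y,h}(p(q))\,dy .
\]
The functions $M_u$ are uniformly Lipschitz and uniformly positive on bounded sets, so $\bar m_h$ is continuous and positive. The Perron root of $\operatorname{diag}(\bar m_h(q))P$ is at most $\chi_{V(q)+\varepsilon}(p(q))$, which is below $1$ by (b) and Lemma~\ref{lem:g}. By compactness, that root is at most $1-3c$ on $\Sigma$, for some $c>0$. Let $\phi_q$ be the Perron vector with sum $1$. It is continuous and positive on $\Sigma$. Extend it to a continuous positive function on the box $[0,b+4\varepsilon\one]$.

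For each $q\in\Sigma$ and $h$, some $y>V(q)$ has $m_{y,h}(p(q))\le\bar m_h(q)$. So some $u\in U_h$ satisfies
\begin{equation}\label{eq:choice}
d_u>V(q),\qquad M_u(p(q))<(1+c)\,\bar m_h(q).
\end{equation}
These inequalities persist near $q$, so finitely many points serve all of $\Sigma$. They form $U_h'$, together with one point of diversity at least $d$.

\emph{Drift.} Let $F(q,h)=\phi_q(h)e^{-NV(q)}$, and mark the next epoch with primes. Always $|Q'-Q|\le|A|+c_1$. Moreover, $A$ is dominated by the arrivals in time $\bar\tau$, which have all exponential moments.

Let $q\in\Sigma$ and $p=p(q)$. Let $r$ be the vector of net outflows that the chosen links would produce at their full amounts, so that $p\cdot r=w_u(p)$. Failures and rejections only reduce the backlog. Hence, coordinatewise,
\[
Q'\le Q+\Delta,\qquad \Delta=A-r+W .
\]
Here $W\ge0$ accounts for short buffers and for the packet that ends an idle period. It is bounded, and $W_i=0$ unless $Q_i\le c_2$. By (c) and the continuity of $p$ on $\Sigma$, we have $p\cdot W=o(1)$ uniformly.

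Monotonicity of $V$ gives
\[
N\big(V(q)-V(q')\big)\le N\big(V(q)-V(q+\Delta/N)\big).
\]
The right side is at most $c_3|\Delta|$. For bounded $A$, it equals $p\cdot A-w_u(p)+o(1)$, and $\phi_{q'}=\phi_q+o(1)$, both uniformly on $\Sigma$. Large $A$ contribute uniformly little, because of the exponential moments. By \eqref{eq:choice}, for large $N$,
\[
\frac{\E[F(q',h')\mid q,h]}{F(q,h)}
\le M_u(p)\frac{(P\phi_q)(h)}{\phi_q(h)}+o(1)
\le(1+c)(1-3c)+o(1)\le1-c .
\]
For $q\notin\Sigma$, the Lipschitz property gives $\E[F(q',h')\mid q,h]\le c_4e^{-N(d-3\varepsilon)}$. So the value $F_t$ at epoch $t$ obeys $\E F_{t+1}\le(1-c)\E F_t+c_4e^{-N(d-3\varepsilon)}$. It follows that
\begin{equation}\label{eq:moment}
\limsup_{t\to\infty}\E e^{-NV(q_t)}\le c_5e^{-N(d-3\varepsilon)} .
\end{equation}

\emph{Losses.} The policy always has $d_u\ge V(q)$, so a failure has conditional probability at most $e^{-NV(q)+o(N)}$. By (a), a rejection forces $V(q+(A+c_6\one)/N)<0$. Its conditional probability is thus at most
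\[
\E\big[e^{-NV(q+(A+c_6\one)/N)}\mid q,h\big]\le c_7e^{-NV(q)} .
\]
By \eqref{eq:moment}, the loss probability is at most $e^{-N(d-3\varepsilon-o(1))}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Sufficiency is Theorem~\ref{th:policy}. For necessity, take $I$ from Lemma~\ref{lem:converse}, and let $C_s$ be the convex hull of $\{I\le d-s\}$. This is a nonempty compact subset of $[0,b]$, and $\sigma(C_s,\xi)=x(s)$. Sum the inequality of the lemma over a partition of $[s,t]$ and let the mesh tend to zero. Since $g_y(\xi)$ is bounded and monotone in $y\in[0,d]$, the sums converge to the integral in \eqref{eq:erosion}.
\end{proof}

\section{Numerical results}\label{sec:numerical}

We illustrate 1) the gap between the cut bounds and the true tradeoff, and 2) the gain over a fixed diversity. Take two users with $n_t=2$ and $n_r=4$, and unit packets arriving at rate $3/2$ per user. Then $d_\infty=1$. On $[0,1]$ we have $f_1(s)=2-s/3$ and $\bar f(s)=2-s/2$.

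\subsection{The cut bounds are not tight}

Integrating \eqref{eq:layers} and \eqref{eq:chord} shows that, for equal buffers, all the bounds \eqref{eq:cut} together amount to
\[
\beta\ge\beta_{\rm cut}(d)=\max\Big\{\int_0^d\frac{dy}{\theta_1(y)},\ \int_0^d\frac{dy}{K\theta_K(y)}\Big\}.
\]
These are the endpoint values in \eqref{eq:mac}. The expression maximized there has derivative $1/\theta_1(s)-1/(2\theta_2(s))$. The derivative is positive at $s=0$, where $\theta_1=\theta_2$. It is negative near $s=1$, where $\theta_2$ vanishes and $\theta_1$ does not. For $d$ close to $1$, neither endpoint is a maximizer, so $\beta^*(d)>\beta_{\rm cut}(d)$.

The gap has a simple interpretation. A joint burst leaves a backlog that the DM must divide between the users. A second burst can then strike whichever buffer is fuller. No single weighted sum accounts for both phases.

\subsection{Impact of adaptation}

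Table~\ref{tab} evaluates the three formulas. The interior maximum in \eqref{eq:mac} lies at $s\approx0.77$. The entries are high-SNR coefficients and do not come from simulation. At $d=0.99$, adaptation reduces the required buffer by a factor of about 17.

\begin{table}[h]
\centering
\caption{Buffer per user, in units of $\ln\SNR$ packets}\label{tab}
\begin{tabular}{l|rrrr}
\hline
target diversity $d$ & 0.5 & 0.9 & 0.99 & 0.999\\
\hline
cut bounds, $\beta_{\rm cut}$ & 1.07 & 2.35 & 3.61 & 5.34\\
optimal adaptation, $\beta^*$ & 1.07 & 2.51 & 4.26 & 5.98\\
fixed diversity, $\beta_{\rm fix}$ & 1.29 & 6.90 & 74.4 & 749\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For centrally controlled networks with Poisson traffic and bounded transmission times, we have characterized the buffers that support each diversity below the stability limit. Policies with nested convex thresholds approach the tradeoff, which is explicit for the symmetric MIMO multiple-access channel. The results concern exponents, and do not identify the optimal policy at a finite SNR. Unbounded transmission times, under which one slow transmission can fill a buffer, are not treated here. Neither are retransmissions or users that see only their own queue.

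\appendices

\section{Proof of Lemma~\ref{lem:g}}\label{app:g}

Homogeneity, monotonicity in $s$, and the first implication follow from \eqref{eq:g}. The $M_u$ are uniformly Lipschitz on bounded sets, so $\chi_s$ is continuous. By stability, each unit vector $\xi$ has a $\theta$ with $\chi_s(\theta\xi)<1$. Then $g_s\le1/\theta$ near $\xi$, and compactness gives boundedness.

Now let $g_s(p)<1$ and $p\ne0$. There is $\kappa\in(0,1)$ such that $p'=p/\kappa$ has $\chi_s(p')\le1$.

Suppose $\Lambda(p)>0$. Strict convexity along the ray gives $\kappa'=\Lambda(p)/\Lambda(p')<\kappa$. Applying Jensen's inequality twice,
\[
\E e^{S_u\Lambda(p)}\le\big(\E e^{S_u\Lambda(p')}\big)^{\kappa'}\le\omega\,\big(\E e^{S_u\Lambda(p')}\big)^{\kappa},
\qquad \omega=e^{-(\kappa-\kappa')\underline\tau\Lambda(p')}<1 .
\]
Hence $m_{s,h}(p)\le\omega\,m_{s,h}(p')^\kappa$. If $\phi$ is the Perron vector at $p'$, then
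\[
m_{s,h}(p)\,\big(P(\phi^\kappa)\big)(h)\le\omega\,\big(m_{s,h}(p')(P\phi)(h)\big)^\kappa\le\omega\,\phi(h)^\kappa .
\]
So $\chi_s(p)\le\omega<1$.

Suppose instead that $\Lambda(p)=0$. Then $m_{s,h}(\theta p)=e^{-\theta \bar w_h}$ for constants $\bar w_h\ge0$. Stability forces some $\bar w_h>0$, and irreducibility of $P$ gives $\chi_s(p)<1$. \qed

\section{Proof of Lemma~\ref{lem:dmt}}\label{app:dmt}

Let $\psi(r)=\{r\}(1-\{r\})$, where $\{r\}$ is the fractional part. Linear interpolation of a monic quadratic gives
\[
D_M(r)=(M-r)(n_r-r)+\psi(r),\qquad 0\le r\le\min(M,n_r).
\]
The function $\psi$ is an increasing concave function of the distance to the nearest integer, and vanishes at integers. It is therefore even and subadditive.

Write $r_M=D_M^{-1}(s)$. Each $D_M$ is strictly decreasing and $D_{M+1}\ge D_M$, so $r_M$ is nondecreasing. For $M>n_t$, put
\[
r=\tfrac12(r_{M+1}+r_{M-1})\le\min(M,n_r),\qquad x=\tfrac12(r_{M+1}-r_{M-1})\ge0 .
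\]
We have $x\le1$, since otherwise
\[
s=D_{M+1}(r_{M+1})<D_{M+1}(r_{M-1}+2)=s-2(M-1-r_{M-1})\le s .
\]
Thus $\psi(r\pm x)\le\psi(r)+x(1-x)$, and
\begin{align*}
2s&=D_{M+1}(r+x)+D_{M-1}(r-x)\\
&=2(M-r)(n_r-r)-2x(1-x)+\psi(r+x)+\psi(r-x)\le2D_M(r).
\end{align*}
It follows that $r\le r_M$, which is concavity. \qed

\section{Proof of Lemma~\ref{lem:V}}\label{app:V}

Let $|\cdot|$ be the Euclidean norm, and let $\Gamma$ bound $g_0$ on unit vectors. For $\xi\in\R_+^K$, set
\[
H(s,\xi)=\begin{cases}\sigma(C_s,\xi),&0\le s\le d,\\ \sigma(C_0,\xi)+\Gamma|s||\xi|,&s<0.\end{cases}
\]
Then $H(s,\xi)-H(t,\xi)\ge\int_s^tg_y(\xi)\,dy$ for all $s\le t\le d$. Each $H(s,\cdot)$ is convex and homogeneous. It is also nondecreasing in each coordinate, because the sets lie in $\R_+^K$.

Take a smooth probability density $\zeta$ supported in $[\varepsilon,2\varepsilon]$. For $s\le d-2\varepsilon$, put
\[
\bar H(s,\xi)=\int H(s+y,\xi)\zeta(y)\,dy .
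\]
This function keeps the three properties in $\xi$. Both $\bar H$ and $\partial_s\bar H$ are jointly continuous. Since $g_y$ is nondecreasing in $y$,
\begin{equation}\label{eq:slope}
-\partial_s\bar H(s,\xi)\ge g_{s+\varepsilon}(\xi),\qquad s<d-2\varepsilon .
\end{equation}
Define
\begin{align*}
Z(q,s)&=\max_{\xi\in\R_+^K,\ |\xi|=1}\big\{\xi\cdot q-\bar H(s,\xi)\big\}-\varepsilon(2-s/d),\\
V(q)&=\max\{s\le d-2\varepsilon:Z(q,s)\le0\}.
\end{align*}
In $q$, the function $Z$ is convex, nondecreasing and $1$-Lipschitz. In $s$, it is continuous and increases at rate at least $\varepsilon/d$. So $V$ is well defined, nonincreasing and $(d/\varepsilon)$-Lipschitz, and its superlevel sets are convex. Taking $\xi=e_i$ gives $Z(q,0)\ge q_i-b_i-2\varepsilon$, which proves (a).

Suppose $V(q)<d-2\varepsilon$. Then $Z(q,V(q))=0$, so the maximum over $\xi$ is positive near $(q,V(q))$. Where it is positive, the maximizer is unique. Indeed, the objective is concave and homogeneous, so the normalized midpoint of two distinct maximizers would do strictly better.

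A maximum over a compact set of functions with jointly continuous derivatives is $C^1$ on any open set where the maximizer is unique, and its gradient is that of the maximizing function (Danskin's theorem \cite{danskin}). So $Z$ is $C^1$ near $(q,V(q))$. By the implicit function theorem, $V$ is $C^1$ near $q$, with
\[
-\nabla V(q)=\frac{\xi}{-\partial_s\bar H(V(q),\xi)+\varepsilon/d},
\]
where $\xi$ is the maximizer. Now \eqref{eq:slope} gives (b).

Finally, suppose $q_i=0$ and $\xi_i>0$. Setting $\xi_i$ to zero does not lower the objective, since $\bar H$ is nondecreasing in $\xi$. The objective is positive, so the new vector is nonzero. Its norm is below $1$, so normalizing it raises the objective strictly. This contradiction proves (c). \qed

\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}

\emph{Construction of $I$.} By achievability, there are a sequence $N\to\infty$, buffers $(b+o(1)\one)N$, and policies with loss probability at most $e^{-N(d-o(1))}$. For each $N$, choose a horizon $T\ge e^{dN}$ over which the average loss probability obeys a bound of the same form. Consider an epoch drawn uniformly from the first $T$. Let $(Q,h)$ be its state, $u$ its operating point, and $(Q',h')$ the next state. Then
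\begin{equation}\label{eq:rare}
\Pr(\text{lossy})\le e^{-N(d-o(1))},\qquad \Pr(d_u<s)\le e^{-N(d-s-o(1))}.
\end{equation}
The second bound holds because a point with $d_u<s$ fails with probability at least $e^{-N(s+o(1))}$. For any function $F$ with values in $[0,1]$, telescoping gives
\begin{equation}\label{eq:tele}
\E F(Q',h')\le\E F(Q,h)+1/T .
\end{equation}

Every sequence of laws on a compact metric space has a subsequence that satisfies a large deviation principle \cite[Lemma 4.1.23]{dz}. Apply this to $Q/N$, with speed $N$. We obtain a lower semicontinuous $I\ge0$ such that, along the subsequence,
\[
\liminf\tfrac1N\ln\Pr(Q/N\in O)\ge-\inf_OI,\qquad
\limsup\tfrac1N\ln\Pr(Q/N\in E)\le-\inf_EI
\]
for open $O$ and closed $E$. In particular, $\min I=0$, and $I=\infty$ outside $[0,b]$. For $0\le s<t\le d$ and $\eta>0$, the definition of $x$ yields
\begin{align}
\Pr\big(\xi\cdot Q>N(x(t)-\eta)\big)&\ge e^{-N(d-t+o(1))},\label{eq:lower}\\
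\Pr\big(\xi\cdot Q\ge N(x(s)+\eta)\big)&\le e^{-N(d-s-o(1))}.\label{eq:upper}
\end{align}

\emph{The inequality.} Clearly $x(s)\ge x(t)$. Suppose that $x(s)-x(t)<(t-s)g_s(\xi)$. Then we can choose $\theta,\eta>0$ with
\begin{equation}\label{eq:theta}
\theta g_s(\xi)>1,\qquad \theta\big(x(s)-x(t)+3\eta\big)<t-s .
\end{equation}
By Lemma~\ref{lem:g}, $\chi=\chi_s(\theta\xi)>1$. Let $\phi$ be the corresponding Perron vector, with largest entry $1$, and set
\[
F(Q,h)=\phi(h)\exp\Big(\theta\min\big\{\xi\cdot Q-N(x(s)+2\eta),\,0\big\}\Big).
\]
Let $G$ be the event that $\xi\cdot Q<N(x(s)+\eta)$ and $d_u\ge s$. By \eqref{eq:rare} and \eqref{eq:upper}, $\Pr(G^c)\le e^{-N(d-s-o(1))}$.

In an epoch that is not lossy, $\xi\cdot Q'\ge\xi\cdot Q+\xi\cdot A-w_u(\xi)$. Hence, on $G$,
\[
F(Q',h')\ge F(Q,h)\,\frac{\phi(h')}{\phi(h)}\,e^{\theta\min\{\xi\cdot A-w_u(\xi),\ \eta N\}}-1_{\{\text{lossy}\}} .
\]
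This holds in lossy epochs too, because on $G$ the first term on the right is at most $1$.

Given the past and $u$, the exponential factor has mean $M_u(\theta\xi)-o(1)$. The error is uniform in $u$, since $A$ is dominated by the arrivals in time $\bar\tau$. On $G$ we have $M_u(\theta\xi)\ge m_{s,h}(\theta\xi)$, and $h'$ is conditionally independent of $A$. Therefore
\[
\E F(Q',h')\ge(\chi-o(1))\big(\E F(Q,h)-\Pr(G^c)\big)-\Pr(\text{lossy}).
\]
Since $\chi>1$, combining this with \eqref{eq:rare} and \eqref{eq:tele} gives
\[
\E F(Q,h)\le e^{-N(d-s-o(1))}.
\]
On the other hand, \eqref{eq:lower} gives
\[
\E F(Q,h)\ge\exp\Big(-N\big[d-t+\theta(x(s)-x(t)+3\eta)+o(1)\big]\Big).
\]
By \eqref{eq:theta}, these bounds are incompatible for large $N$. \qed

\end{document}
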